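\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\cY}{\mathcal Y}
\newcommand{\cD}{\mathcal D}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cM}{\mathcal M}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\QE}{\mathbf Q_E^\ast}
\newcommand{\one}{\mathbf 1}
\newcommand{\spl}[3]{\langle #1,#2\rangle_{#3}}

\begin{document}

\title{On the Identifying Power of Restrictions on Potential Treatments:\\ An Exact Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a multi-valued outcome, treatment and instrument, Bai, Huang, Moon, Shaikh and Vytlacil prove that a restriction on potential treatments cannot shrink the identified set for average potential outcomes under instrument exogeneity if it implies generalized monotonicity. We obtain the same conclusion under a strictly weaker exchange condition, and we prove a converse. Consider any restriction that rules out some treatment response types but no always-takers, and let the outcome take more values than the instrument. The restriction has no identifying power if and only if it satisfies the exchange condition or only declares some instrument values to be equivalent. This holds for any numbers of treatments and instrument values. For a binary instrument we classify all restrictions on the set of response types, with no further conditions. As applications, ordered monotonicity and the additive random utility model each have no identifying power exactly when the instrument or the treatment is binary.
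\end{abstract}

\section{Introduction}

When the outcome, treatment and instrument are binary, Balke and Pearl \cite{BP} show that the monotonicity condition of Imbens and Angrist \cite{IA} is either refuted by the data or leaves the bounds on the average treatment effect (ATE) unchanged. Kitagawa \cite{Kit} extends this finding to general outcomes. Bai, Huang, Moon, Shaikh and Vytlacil \cite{BHMSV}, henceforth BHMSV, extend it to multi-valued treatments and instruments. Their theorem covers every restriction on potential treatments that implies \emph{generalized monotonicity}: for each treatment, some instrument value induces it in everyone who would ever take it. This condition is only sufficient. BHMSV give models that violate it and have identifying power. They also give one, with three treatments and a binary outcome and instrument, that violates it and does not tighten the bounds on any average potential outcome. This paper determines where the boundary lies.

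We first weaken the hypothesis. Our \emph{exchange condition} requires that, in any subpopulation, the take-up of any one treatment can be made monotone without leaving the model and without changing the distribution of take-up of any other treatment. A model satisfying it has no identifying power for the marginal distributions of potential outcomes, and its identified set has a closed form. The theorem of BHMSV is the case in which no rearrangement is needed. Their proof compares the model with mean independence, and we show that this comparison cannot reach beyond generalized monotonicity once the outcome takes three values.

Our main contribution is the converse. Suppose that a model rules out some response types but no always-takers, and that the outcome takes more values than the instrument. If the model has no identifying power, then it satisfies the exchange condition, or it says only that certain instrument values always induce the same treatment. The difficulty is that the identified set under exogeneity alone is in general a complicated polytope, and a model might reproduce it without having any simple bounds. We show that only the trivial restrictions just described do so. For a binary instrument the classification is explicit and needs neither side condition. These results settle the status of ordered monotonicity \cite{AI} and of additive random utility models for all support sizes.

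Several ingredients come from earlier work. The closed form in Theorem \ref{thm:box} is the envelope bound under marginal independence \cite{Man03,BMM,Kit}; what is new is the characterization of the selection models for which it is sharp. Describing response types one treatment at a time follows Heckman and Pinto \cite{HP} and Goff \cite{Goff}. Filling out the identified set by varying the outcomes of never-takers is the argument of BHMSV. Bai, Huang and Tabord-Meehan \cite{BHT} construct latent distributions with nested take-up for encouragement designs, which is one instance of an exchange (Example \ref{ex:enc}).

Other related papers ask different questions. Song, Guo, Chan and Richardson \cite{Song} describe the identified set under exogeneity alone by linear inequalities. Kaido and Ponomarev \cite{KP} and Miranda \cite{Mir} derive testable implications of restrictions on response types. Kamat \cite{Kam} and Koles\'ar, Montiel Olea and Roth \cite{KMR} study the identifying power of monotonicity for other parameters when the treatment is binary. The preprint \cite{Quant} measures identifying power, and certifies its absence for given support sizes, by linear programming.

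Section \ref{sec:setup} gives the setup and the exchange condition, and Section \ref{sec:main} states the results. Sections \ref{sec:yes} and \ref{sec:no} discuss models that do and do not satisfy the condition. Proofs are collected in the Appendix.

\section{Setup and Notation}\label{sec:setup}

We use the framework of BHMSV. The outcome $Y$, treatment $D$ and instrument $Z$ take values in finite sets $\cY\subset\mathbb R$, $\cD$ and $\cZ$, each with at least two elements. Every instrument value has positive probability. Write $y^L=\min\cY$ and $y^U=\max\cY$. Potential outcomes $Y_d\in\cY$ and potential treatments $D_z\in\cD$ generate the data through $D=D_Z$ and $Y=Y_D$. Let $P$ be the law of $(Y,D,Z)$, let $p_{yd|z}=P\{Y=y,D=d\mid Z=z\}$, and let $Q$ be the law of $((Y_d)_{d},(D_z)_{z},Z)$.

A model is a set $\bQ$ of such laws. It is \emph{consistent} with $P$ if one of its elements generates $P$. The parameter of interest is $\theta(Q)=(\mathbb E_Q[Y_d]:d\in\cD)$, and its identified set is
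\[
\Theta_0(P,\bQ)=\{\theta(Q):Q\in\bQ,\ Q\text{ generates }P\}.
\]

\begin{assumption}[Instrument Exogeneity]\label{as:exog}
Under every $Q\in\bQ$, $Z$ is independent of $((Y_d)_d,(D_z)_z)$.
\end{assumption}

Let $\QE$ be the set of all laws with this independence property.

\begin{assumption}[Unrestricted Potential Outcomes]\label{as:unres}
$\bQ$ contains every $Q'\in\QE$ under which $(D_z)_z$ has the same law as under some $Q\in\bQ$.
\end{assumption}

We say that $\bQ$ has \emph{no identifying power} if $\Theta_0(P,\bQ)=\Theta_0(P,\QE)$ for every $P$ with which $\bQ$ is consistent. It has \emph{no identifying power for $\lambda'\theta$} if, for every such $P$, the two sets have the same image under $\theta\mapsto\lambda'\theta$.

A \emph{type} is a map $r:\cZ\to\cD$, that is, a value of $(D_z)_z$. The constant types are the \emph{always-takers}. A model satisfying Assumptions \ref{as:exog} and \ref{as:unres} is determined by the set $\cM(\bQ)$ of type distributions that it allows. For a nonempty set $R$ of types, let
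\[
\bQ_R=\{Q\in\QE:Q\{(D_z)_z\in R\}=1\}.
\]

The \emph{take-up set} of treatment $d$ for type $r$ is $S_d(r)=\{z:r(z)=d\}$. All measures below are finite and nonnegative. For a measure $\nu$ on types, $\nu_d$ denotes its image under $S_d$. The \emph{coverage} of a measure $\eta$ on subsets of $\cZ$ is the function $z\mapsto\eta\{S:z\in S\}$. We call $\eta$ \emph{anchored} if some $z^\ast$, an \emph{anchor}, belongs to every nonempty set of positive mass. Equivalently,
\begin{equation}\label{eq:anchor}
\eta\{S:S\ne\emptyset\}=\max_{z}\eta\{S:z\in S\},
\end{equation}
and in that case every maximizer of the coverage is an anchor. In these terms, a type distribution $\mu$ satisfies generalized monotonicity if $\mu_d$ is anchored for every $d$. Our condition is the following.

\begin{assumption}[Exchange]\label{as:ex}
For every $\mu\in\cM(\bQ)$, $d\in\cD$ and measure $\eta\le\mu_d$, there are $\mu'\in\cM(\bQ)$ and an anchored measure $\eta'$ such that
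\begin{equation}\label{eq:ex}
\mu'_d=\mu_d-\eta+\eta'\qquad\text{and}\qquad\mu'_e=\mu_e\ \text{ for all }e\ne d.
\end{equation}
\end{assumption}

Treatment probabilities sum to one at each $z$, so \eqref{eq:ex} forces $\eta'$ to have the same coverage as $\eta$. If every element of $\bQ$ satisfies generalized monotonicity, then Assumption \ref{as:ex} holds with $\mu'=\mu$ and $\eta'=\eta$. The two conditions coincide for a binary treatment, since one take-up set then determines the type. With three treatments they differ. For instance, a population with types $(D_0,D_1)=(0,1)$ and $(1,2)$ has no anchor for treatment $1$. Equal masses of these types can be traded for $(1,1)$ and $(0,2)$, however, without affecting the distribution of take-up of treatment $0$ or $2$.

For the models $\bQ_R$, the condition reduces to finitely many checks. Call $\nu'$ a \emph{$d$-rearrangement} of $\nu$ if $\nu'_e=\nu_e$ for all $e\ne d$, and call it \emph{anchored} if $\nu'_d$ is anchored. A $d$-rearrangement preserves total mass and the coverage of $\nu_d$. A \emph{$d$-circuit} is a minimal set of types whose take-up sets for $d$ are nonempty and have empty intersection. By minimality, each member omits an instrument value that all the others include, so a circuit has at most $|\cZ|$ members.

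\begin{lemma}\label{lem:circuit}
The following are equivalent.
\begin{enumerate}
\item[(i)] $\bQ_R$ satisfies Assumption \ref{as:ex}.
\item[(ii)] For every $d$, every measure on $R$ has an anchored $d$-rearrangement on $R$.
\item[(iii)] For every $d$, the uniform distribution on each $d$-circuit in $R$ has a $d$-rearrangement on $R$ that gives positive mass to types that never take $d$.
\end{enumerate}
\end{lemma}

\section{Main Result}\label{sec:main}

Call $R$ a \emph{pooling restriction} if, for some partition of $\cZ$, it consists of all types that are constant on each element of the partition. The partition into singletons gives $\bQ_R=\QE$.

\begin{theorem}\label{thm:main}
Let $\bQ$ satisfy Assumptions \ref{as:exog} and \ref{as:unres}.
\begin{enumerate}
\item[(a)] If $\bQ$ satisfies Assumption \ref{as:ex}, then it has no identifying power.
\item[(b)] Suppose $\bQ=\bQ_R$, where $R$ contains all always-takers, and $|\cY|>|\cZ|$. Then $\bQ$ has no identifying power if and only if it satisfies Assumption \ref{as:ex} or $R$ is a pooling restriction. In every other case, it has identifying power for each $\lambda'\theta$ in which no coordinate of $\lambda$ is zero.
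\end{enumerate}
\end{theorem}

Part (a) contains Theorem 3.1 of BHMSV, and it follows from Theorem \ref{thm:box}. Part (b) follows from Theorems \ref{thm:nocancel} and \ref{thm:cancel}. Its last sentence applies, for example, to the mean of the ATEs of all other treatments relative to a control.

\subsection{Identified Sets under the Exchange Condition}

Let $\bar p_{yd}=\max_z p_{yd|z}$. Let $\bQ^\ast_{\rm marg}$ be the model that requires only that each $Y_d$ separately be independent of $Z$.

\begin{theorem}\label{thm:box}
Let $\bQ$ satisfy Assumptions \ref{as:exog} and \ref{as:unres}.
\begin{enumerate}
\item[(a)] Suppose $\bQ$ satisfies Assumption \ref{as:ex} and is consistent with $P$. Under any $\bQ'$ with $\bQ\subseteq\bQ'\subseteq\bQ^\ast_{\rm marg}$, the identified set for the marginal laws $(\pi_d)_d$ of the potential outcomes consists of all vectors of probability mass functions with $\pi_d(y)\ge\bar p_{yd}$ for all $y$ and $d$. In particular, $\Theta_0(P,\bQ')$ equals
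\begin{equation}\label{eq:box}
\prod_{d\in\cD}\Big[\sum_y y\,\bar p_{yd}+y^L\Big(1-\sum_y\bar p_{yd}\Big),\ \sum_y y\,\bar p_{yd}+y^U\Big(1-\sum_y\bar p_{yd}\Big)\Big].
\end{equation}
\item[(b)] Conversely, suppose $|\cY|>2^{|\cZ|}$ and $\Theta_0(P,\bQ)$ equals \eqref{eq:box} whenever $\bQ$ is consistent with $P$. Then $\bQ$ satisfies Assumption \ref{as:ex}.
\end{enumerate}
\end{theorem}

The idea behind part (a) is to apply the exchange to the individuals with $Y_d=y$, one pair $(d,y)$ at a time. No step changes $P$ or undoes an earlier step. At the end, the share of individuals who never take $d$ is $1-\sum_y\bar p_{yd}$ for all $d$ simultaneously, and their outcomes can be set freely.

Under generalized monotonicity, one instrument value attains $\bar p_{yd}$ for every $y$. Then \eqref{eq:box} reduces to the formula of BHMSV and equals the identified set under the mean independence model $\bQ^\ast_{MI}$, which requires only that $\mathbb E[Y_d\mid Z]=\mathbb E[Y_d]$ for all $d$. That last equality characterizes their condition.

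\begin{proposition}\label{prop:mi}
Let $\bQ$ satisfy Assumptions \ref{as:exog} and \ref{as:unres}, and let $|\cY|\ge3$. Then $\Theta_0(P,\bQ)=\Theta_0(P,\bQ^\ast_{MI})$ whenever $\bQ$ is consistent with $P$ if and only if every element of $\bQ$ satisfies generalized monotonicity.
\end{proposition}

\subsection{Identifying Power When the Exchange Condition Fails}

Call a measure $\nu$ on types \emph{flat} if it has no first stage, meaning that every $\nu_d$ has constant coverage. We say that $R$ \emph{admits cancellation} if some flat measure on $R$ gives positive mass to a nonconstant type. Equal shares of compliers and defiers are the simplest example. Ordered monotonicity and additive random utility do not admit cancellation (Appendix \ref{app:ex}).

Fix $\lambda\in\mathbb R^{\cD}$ with no zero coordinate. The first result allows unions of the models $\bQ_R$, so that an ordering or a utility index may be unknown.

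\begin{theorem}\label{thm:nocancel}
Let $\bQ=\bigcup_{R\in\mathcal R}\bQ_R$, where each $R\in\mathcal R$ contains all always-takers and does not admit cancellation. Suppose $|\cY|>|\cZ|$ if $\mathcal R$ has one element, and $|\cY|>2^{|\cZ|}$ otherwise. If $\bQ$ has no identifying power for $\lambda'\theta$, then it satisfies Assumption \ref{as:ex}.
\end{theorem}

\begin{theorem}\label{thm:cancel}
Suppose $R$ contains all always-takers and admits cancellation, and $|\cY|\ge3$. If $\bQ_R$ has no identifying power for $\lambda'\theta$, then $R$ is a pooling restriction.
\end{theorem}

Both proofs use outcome values as labels. A model without identifying power must attain the envelope bound whenever exogeneity alone does, and suitable labels then dictate which types it contains. For Theorem \ref{thm:nocancel}, we add always-takers of two treatments so that the envelope bound becomes attainable, and we remove them again by induction on the number of treatments. For Theorem \ref{thm:cancel}, we show that a single instance of cancellation forces every type into $R$ that respects the equivalences among instrument values.

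\begin{remark}
Neither side condition in Theorem \ref{thm:main}(b) can simply be dropped. The product sets in Theorem \ref{thm:binary} give further models without identifying power when some always-takers are excluded. Example \ref{ex:small} shows that the required size of $\cY$ must grow linearly with $|\cZ|$. We do not determine the best threshold. For $|\cZ|\ge3$, we also do not classify the models that exclude always-takers, nor, for any $\cZ$, those that restrict the shares of types. Theorem \ref{thm:box} and Proposition \ref{prop:mi} do cover such models.
\end{remark}

\subsection{Binary Instruments}

When $\cZ=\{0,1\}$, a set of types is a binary relation on $\cD$.

\begin{theorem}\label{thm:binary}
Let $\cZ=\{0,1\}$, let $\cY$ and $\cD$ be arbitrary, and let $R\subseteq\cD\times\cD$ be nonempty. Then $\bQ_R$ has no identifying power if and only if at least one of the following holds:
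\begin{enumerate}
\item[(i)] $R=\cD_0\times\cD_1$ for some $\cD_0,\cD_1\subseteq\cD$;
\item[(ii)] whenever $(a,d),(d,b)\in R$ with $a\ne d$ and $b\ne d$, we have $a\ne b$ and $(a,b),(d,d)\in R$.
\end{enumerate}
In case (ii), Assumption \ref{as:ex} holds.
\end{theorem}

In particular, a relation that contains all always-takers has no identifying power exactly when it is $\cD\times\cD$ or a partial order. Among partial orders, generalized monotonicity covers only those with no chain of three elements.

\section{Examples of Models That Satisfy Assumption \ref{as:ex}}\label{sec:yes}

Every model that implies generalized monotonicity satisfies Assumption \ref{as:ex}. The following models satisfy it without, in general, implying generalized monotonicity. Each has no identifying power, and its identified set is \eqref{eq:box}.

\begin{example}\label{ex:bin}
Let $\cZ=\{0,1\}$. Ordered monotonicity, $D_1\ge D_0$, defines a linear order, so Theorem \ref{thm:binary}(ii) applies for any number of treatments. Next consider the additive random utility model (ARUM)
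\[
D_z=\operatorname*{argmax}_{d\in\cD}\,\{g(z,d)+U_d\},
\]
where $(U_d)_d$ is absolutely continuous and $((U_d)_d,(Y_d)_d)$ is independent of $Z$. For a fixed index $g$ this is the model $\bQ_{R_g}$, where $R_g$ is the set of types that arise on a nonempty open set of values of $(U_d)_d$. With $\Delta_d=g(1,d)-g(0,d)$, we have $R_g=\{(a,b):a=b\text{ or }\Delta_a<\Delta_b\}$, a partial order. Assumption \ref{as:ex} is preserved under unions of models, so it holds whether or not $g$ is known.
\end{example}

\begin{example}\label{ex:enc}
Let $\tau:\cZ\to\cD$ be one-to-one, with $z$ encouraging treatment $\tau(z)$. Let $R$ consist of the types $r$ that have a default $d_0\in\cD$ with $r(z)\in\{\tau(z),d_0\}$ for all $z$. This is the encouragement design without a base state of \cite{BHT}. It is also the set of types in the targeting model \cite{LS} of Example 5.3 of BHMSV.

Treatment $\tau(z)$ is always anchored at $z$. Let $d$ be a treatment that is not encouraged, and take a measure of mass $m$ on the types that take $d$, with coverage $h$ for $d$. Each of these types equals $\tau$ outside $S_d$. Replace them by the types that equal $d$ on $\{z:h(z)>u\}$ and $\tau$ elsewhere, with $u$ spread over $[0,m]$ by Lebesgue measure. This is an anchored $d$-rearrangement on $R$, so Lemma \ref{lem:circuit}(ii) holds. The nested construction is that of \cite{BHT}, and the conclusion for this example can also be deduced from their Theorem 4.2.
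\end{example}

\begin{example}
An exchange may need more than two types. Let $\cZ=\{1,2,3\}$ and $\cD=\{0,1,2,3\}$, and let $R$ consist of the always-takers and $(1,0,0)$, $(0,2,0)$, $(0,0,3)$, $(1,2,3)$. The first three of these four types form the only circuit. They can be traded for $(1,2,3)$ and two copies of $(0,0,0)$, so Lemma \ref{lem:circuit}(iii) holds.
\end{example}

\section{Examples of Models That Do Not Satisfy Assumption \ref{as:ex}}\label{sec:no}

The claims in this section are proved in Appendix \ref{app:ex}.

\begin{example}\label{ex:ord}
Let $\cZ$ and $\cD$ be ordered, and require $D_z$ to be nondecreasing in $z$. If $|\cZ|\ge3$ and $|\cD|\ge3$, this model has identifying power for every $\cY$. Example 5.2 of BHMSV shows this numerically for $|\cZ|=|\cD|=3$ and a binary outcome. With a binary treatment the model implies generalized monotonicity. By Example \ref{ex:bin}, ordered monotonicity therefore has no identifying power if and only if $\min\{|\cZ|,|\cD|\}=2$.
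\end{example}

\begin{example}\label{ex:arum}
The ARUM with unknown index, $\bigcup_g\bQ_{R_g}$, also has identifying power for every $\cY$ when $|\cZ|\ge3$ and $|\cD|\ge3$. It too has none if and only if $\min\{|\cZ|,|\cD|\}=2$.

Now let $g$ be known, and let $|\cY|>|\cZ|\ge3$. Suppose that $g(\cdot,d)-g(\cdot,e)$ has a unique maximizer $z_{de}$ for all $d\ne e$, as it does for almost every $g$. Then $\bQ_{R_g}$ has no identifying power if and only if, for each $d$, $z_{de}$ does not depend on $e$. This is the uniform targeting condition, which BHMSV show to be sufficient.
\end{example}

\begin{example}\label{ex:small}
For every $\cY$ there is a set $R$ with $|\cZ|=2|\cY|+3$ that contains all always-takers and is not a pooling restriction, such that $\bQ_R$ violates Assumption \ref{as:ex} and has no identifying power. The outcome here has too few values to expose the failure of the exchange condition.
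\end{example}

\appendix
\section{Proofs of Main Results}

\subsection{Proof of Lemma \ref{lem:circuit}}\label{app:circuit}

To get (ii) from (i), normalize the measure to a probability $\mu$ and take $\eta=\mu_d$. Conversely, given $\mu$ and $\eta\le\mu_d$, define on the support of $\mu$
\begin{equation}\label{eq:nu}
\nu(r)=\mu(r)\,\eta(S_d(r))/\mu_d(S_d(r)).
\end{equation}
Then $\nu\le\mu$ and $\nu_d=\eta$. If $\nu'$ is given by (ii), then $\mu'=\mu-\nu+\nu'$ and $\eta'=\nu'_d$ satisfy \eqref{eq:ex}.

Under the uniform distribution on a $d$-circuit, the coverage of $d$ is below one everywhere. Hence (ii) and \eqref{eq:anchor} imply (iii). Now assume (iii). The $d$-rearrangements of $\nu$ on $R$ form a nonempty compact set, so one of them, $\nu'$, minimizes the mass of types that take $d$. If $\nu'$ were not anchored, its support would contain a $d$-circuit. Replacing a small multiple of the uniform distribution on that circuit as in (iii) would lower the minimized mass, a contradiction. \qed

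\subsection{Proof of Theorem \ref{thm:box}(a)}\label{app:box}

Under $\bQ^\ast_{\rm marg}$ we have $\pi_d(y)=Q\{Y_d=y\mid Z=z\}\ge p_{yd|z}$ for every $z$. It remains to attain in $\bQ$ every $(\pi_d)_d$ that satisfies these inequalities.

For $Q\in\QE$, put $m_d(S,y)=Q\{S_d=S,Y_d=y\}$. Then $p_{yd|z}=\sum_{S\ni z}m_d(S,y)$. Conversely, take $\mu\in\cM(\bQ)$ and any measures $m_d$ with $\sum_y m_d(\cdot,y)=\mu_d$. Draw a type from $\mu$, draw each $Y_d$ from its conditional law given $S_d$ under $m_d$, and draw $Z$ independently from its law under $P$. By Assumption \ref{as:unres}, this gives an element of $\bQ$ with the prescribed $m_d$.

\emph{Step 1.} Start from some $Q\in\bQ$ that generates $P$, and fix $(d,y)$. Apply Assumption \ref{as:ex} with $\eta=m_d(\cdot,y)$. Replace $m_d(\cdot,y)$ by $\eta'$ and keep every other $m_e(\cdot,y')$. By \eqref{eq:ex}, the new measures are compatible with $\mu'$, so they come from an element of $\bQ$. That element generates $P$, because $\eta'$ and $\eta$ have the same coverage. After doing this once for each pair $(d,y)$, every $m_d(\cdot,y)$ is anchored.

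\emph{Step 2.} Now \eqref{eq:anchor} gives $\sum_{S\ne\emptyset}m_d(S,y)=\bar p_{yd}$, so $m_d(\emptyset,\cdot)$ has total mass $1-\sum_y\bar p_{yd}$. Replace $m_d(\emptyset,y)$ by $\pi_d(y)-\bar p_{yd}$ for all $d$ and $y$. This changes neither $P$ nor the laws of the take-up sets, and it gives $Y_d$ the law $\pi_d$. Taking means yields \eqref{eq:box}. \qed

\subsection{Auxiliary Results}

Let $\bQ$ satisfy Assumptions \ref{as:exog} and \ref{as:unres}, and fix $\lambda$ with no zero coordinate. Put $y_d^\circ=y^L$ if $\lambda_d>0$ and $y_d^\circ=y^U$ if $\lambda_d<0$. A \emph{$d$-cell} is a pair $(d,y)$ with $y\in\cY$. The cell $d^\circ=(d,y_d^\circ)$ is \emph{plain}, and the other $|\cY|-1$ cells of treatment $d$ are \emph{marked}.

A \emph{row} is a map from $\cZ$ to cells that uses at most one cell of each treatment. Its type is obtained by forgetting the outcomes. We identify a cell with the corresponding constant row. A \emph{population} is a nonzero measure on rows, and statements about its rows refer to rows of positive mass. A list of rows denotes the population that gives mass one to each. A population is \emph{admissible} if its type measure, once normalized, lies in $\cM(\bQ)$.

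The \emph{table} of a population assigns to each cell $c$ the function $t_c(z)$, the mass of rows that equal $c$ at $z$. The table determines the total mass. The mass of rows that use $c$ is at least $\max_z t_c(z)$, and we call $c$ \emph{tight} if equality holds. Equivalently, the rows that use $c$ all use it at some common $z$, and they then use it at every maximizer of $t_c$. A population is \emph{tight} if all its marked cells are tight. We use the following consequence repeatedly.

\begin{quote}
(F) If $c$ is tight and $t_c=\alpha\one_B$ with $\alpha>0$ and $B\ne\emptyset$, then the rows using $c$ have mass $\alpha$, and each uses $c$ exactly on $B$. In particular, a tight cell with constant $t_c$ occurs only in constant rows.
\end{quote}

\begin{lemma}[Transfer]\label{lem:transfer}
Let $t$ be the table of an admissible population. Then $t$ is the table of a tight admissible population in each of the following cases:
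\begin{enumerate}
\item[(a)] $\bQ$ has no identifying power for $\lambda'\theta$, and $t$ is the table of some tight population;
\item[(b)] $\Theta_0(P,\bQ)$ equals \eqref{eq:box} whenever $\bQ$ is consistent with $P$.
\end{enumerate}
\end{lemma}

\begin{proof}
Normalize the total mass to one. Each $Q\in\QE$ defines a population, namely the law of $z\mapsto(D_z,Y_{D_z})$, and its table is $(p_{yd|z})$. Every population of mass one arises in this way; we may set $Y_d=y_d^\circ$ on rows that use no $d$-cell. Thus $t$, together with any fully supported law for $Z$, defines a $P$ with which $\bQ$ is consistent. Every $Q\in\QE$ that generates $P$ satisfies
\[
\lambda'\theta(Q)=\sum_d\lambda_dy_d^\circ+\sum_d|\lambda_d|\,\mathbb E_Q|Y_d-y_d^\circ|
\ \ge\ \sum_d\lambda_dy_d^\circ+\sum_{d,y}|\lambda_d|\,|y-y_d^\circ|\,\bar p_{yd}=:L.
\]
Equality requires the population of $Q$ to be tight. Conversely, a tight population, completed as above, attains $L$. In case (a), $L$ is therefore attained in $\QE$, and hence in $\bQ$. In case (b), it is attained in $\bQ$ because it is the minimum of $\lambda'\theta$ over \eqref{eq:box}. In either case, an element of $\bQ$ that generates $P$ and attains $L$ gives the required population.
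\end{proof}

\begin{lemma}[Replacement]\label{lem:replace}
Let $c$ be a $d$-cell, let $\nu$ be the type measure of the rows of a population that use $c$, and let $\nu'$ be an anchored $d$-rearrangement of $\nu$. Then there is a population with the same table in which $c$ is tight and every previously tight cell is still tight.
\end{lemma}

\begin{proof}
Remove the rows that use $c$, and insert rows with type measure $\nu'$. In the new rows, use $c$ for treatment $d$. For each $e\ne d$ with $S_e\ne\emptyset$, draw the $e$-cell from its conditional law given $S_e$ among the removed rows. Since $\nu'_e=\nu_e$, the mass of rows that use a cell $c'\ne c$ exactly on a given nonempty set is unchanged. The function $t_c$ is unchanged because $\nu'_d$ and $\nu_d$ have the same coverage. Finally, $c$ is tight because $\nu'_d$ is anchored.
\end{proof}

Write $[c]$ for the table of the constant row $c$ with mass one.

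\begin{lemma}[Padding]\label{lem:pad}
Let $t$ be the table of a population that uses only marked cells, and let $a\ne b$ be treatments. For some $M>0$, $t+M[a^\circ]+M[b^\circ]$ is the table of a tight population.
\end{lemma}

\begin{proof}
Write each nonzero $t_c$ as $\sum_j\alpha_j\one_{B_j}$, with $\alpha_j>0$ and nested nonempty sets $B_j$. For each term, give mass $\alpha_j$ to the row that equals $c$ on $B_j$ and $a^\circ$ elsewhere. If $c$ is an $a$-cell, use $b^\circ$ in place of $a^\circ$. Every marked cell is then tight and has the required table.

Let $M$ be the total mass of these rows, let $u_a$ and $u_b$ be their tables for $a^\circ$ and $b^\circ$, and let $m$ be the mass of the original population. Then $u_a+u_b=M-m$. The functions $M-u_a$ and $M-u_b$ are nonnegative and have constant sum $M+m$. They therefore form the table of a population of rows with values in $\{a^\circ,b^\circ\}$, for instance one with independent coordinates. Add that population.
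\end{proof}

For the next lemma, suppose $|\cY|>2^{|\cZ|}$. Given $\mu\in\cM(\bQ)$, $d$ and $\eta\le\mu_d$, define $\nu$ by \eqref{eq:nu}. Assign a distinct marked $e$-cell to each pair $(e,S)$ with $S\ne\emptyset$, and let $c$ be one further marked $d$-cell. The \emph{coded population} has type measure $\mu$. In it, a type $r$ uses the cell assigned to $(e,S_e(r))$ for treatment $e$, except that the part $\nu$ uses $c$ for treatment $d$.

\begin{lemma}[Coding]\label{lem:code}
If some tight admissible population has the table of the coded population, then \eqref{eq:ex} holds for some $\mu'\in\cM(\bQ)$ and some anchored $\eta'$.
\end{lemma}

\begin{proof}
Let $\mu'$ be the type measure of that population. For $S\ne\emptyset$, let $\eta'(S)$ be the mass of its rows that use $c$ exactly on $S$. By tightness, these masses sum to the maximal coverage of $\eta$, which is at most the total mass of $\eta$. Put the remaining mass on $\emptyset$. Then $\eta'$ is anchored. Applying (F) to all cells other than $c$ gives \eqref{eq:ex} on nonempty sets, and equality of total masses gives it on $\emptyset$.
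\end{proof}

\subsection{Proof of Theorem \ref{thm:box}(b)}

The coded population is admissible. Apply Lemma \ref{lem:transfer}(b) and then Lemma \ref{lem:code}. \qed

\subsection{Proof of Theorem \ref{thm:nocancel}}

Let $n=|\cZ|$. In both cases of the theorem, each treatment has at least $n$ marked cells. Call a measure on types \emph{allowed} if it is concentrated on some $R\in\mathcal R$. This property survives shrinking the support and adding always-takers.

\medskip\noindent\emph{Claim.} For every $d$, every allowed $\nu$ has an anchored $d$-rearrangement, not necessarily allowed. If $\mathcal R=\{R\}$, it can be chosen on $R$.

\medskip
Let $T(\nu,d)$ be the set of treatments taken by some type in the support of $\nu$, with $d$ deleted if $\nu_d$ has constant coverage. We prove the claim, for all $d$ at once, by induction on $|T(\nu,d)|$.

If the coverage of $\nu_d$ is not constant, then $T(\nu,d)$ contains $d$ and another treatment. So if $|T(\nu,d)|\le1$, that coverage is constant and at most one other treatment is taken. Then $\nu$ is flat, hence concentrated on always-takers, and it is its own anchored rearrangement. Now let $|T(\nu,d)|\ge2$, and assume the claim for all smaller values.

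\emph{Step 1: reduction to at most $n$ types.} Types that never take $d$ can be left as they are, so assume that there are none. Consider the measures on the support of $\nu$ that have the same coverage for $d$ as $\nu$. They form a bounded polyhedron defined by nonnegativity and $n$ equations. Hence $\nu$ is a convex combination of such measures, each supported on at most $n$ types. Each of them is allowed, and its set $T$ is contained in $T(\nu,d)$.

Anchored rearrangements of these measures have a common coverage, and therefore a common anchor. Their convex combination is an anchored rearrangement of $\nu$, and it is on $R$ if they all are. Measures with a smaller $T$ are covered by the induction hypothesis. We may thus assume that $\nu$ has at most $n$ types. Write $T=T(\nu,d)$.

\emph{Step 2: labels.} Turn $\nu$ into a population by using one marked cell for $d$, and a distinct marked $e$-cell for each $e\ne d$ and each nonempty value of $S_e$. At most $n$ cells per treatment are needed. Let $t$ be the resulting table. By (F), the type measure of any tight population with table $t$ is an anchored $d$-rearrangement of $\nu$. By Lemma \ref{lem:transfer}(a), if such a population exists, then an admissible one exists. It therefore suffices to find a tight population with table $t$.

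Choose distinct $a,b\in T$. By Lemma \ref{lem:pad}, some tight population has table $t+M[a^\circ]+M[b^\circ]$.

\emph{Step 3: removing $a^\circ$.} This padded table also comes from an admissible population, obtained by adding always-takers to the labeled one. Lemma \ref{lem:transfer}(a) gives a tight admissible population $\Pi$ with this table. Let $\sigma$ be the type measure of the rows of $\Pi$ that use $a^\circ$. It is allowed. Since these rows use no other $a$-cell, $\sigma_a$ has constant coverage $M$.

These rows take only treatments in $T$. The only other treatment that could appear in the table is $d$, and if $d\notin T$, then by (F) the single $d$-cell occurs only in constant rows. Hence $T(\sigma,a)\subseteq T\setminus\{a\}$. By the induction hypothesis and Lemma \ref{lem:replace}, there is a tight population with the same table in which $a^\circ$ is also tight. By (F), $a^\circ$ occurs there only in constant rows, of mass $M$. Deleting them leaves a tight population with table $t+M[b^\circ]$.

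\emph{Step 4: removing $b^\circ$.} The table $t+M[b^\circ]$ again comes from an admissible population. Repeating Step 3 with $b$ in place of $a$ gives a tight population with table $t$. This proves the claim.

\medskip
If $\mathcal R=\{R\}$, the claim is statement (ii) of Lemma \ref{lem:circuit}. Otherwise, fix $\mu$, $d$ and $\eta$, and form the coded population. All its cells other than $c$ are tight, and the rows that use $c$ have an allowed type measure. By the claim and Lemma \ref{lem:replace}, some tight population has the same table. Lemmas \ref{lem:transfer}(a) and \ref{lem:code} now give Assumption \ref{as:ex}. \qed

\subsection{Proof of Theorem \ref{thm:cancel}}

The hypotheses of the theorem are maintained throughout this subsection. A population is admissible exactly when all its types lie in $R$, and ``transfer'' means Lemma \ref{lem:transfer}(a). No construction uses more than two marked cells of any treatment.

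For $A\subseteq\cZ$, write $\spl{u}{v}{A}$ for the map that equals $u$ on $A$ and $v$ on $A^c$. Call $A$ \emph{free} if $\spl{a}{b}{A}\in R$ for all $a,b\in\cD$. The sets $\emptyset$ and $\cZ$ are free, and so is the complement of a free set. Call $A$ \emph{proper} if it is neither $\emptyset$ nor $\cZ$.

\begin{lemma}\label{lem:flat}
If $\nu$ is a flat measure on $R$ and $\nu(r)>0$, then every take-up set of $r$ is free.
\end{lemma}

\begin{proof}
Let $B=S_d(r)$ be proper, let $\alpha=\nu(r)$, and let $m$ be the constant coverage of $\nu_d$. We first show that
\begin{equation}\label{eq:two}
\spl{d}{f}{B}\in R\quad\text{and}\quad\spl{f}{d}{B}\in R\qquad\text{for every }f\ne d.
\end{equation}
Turn $\nu$ into a population as follows. For treatment $d$, type $r$ uses a marked cell $v$, and all other types use a second marked cell $v'$. For $f$, use $f^\circ$. For each remaining treatment, use a single marked cell. Add mass $\alpha$ of the constant row $f^\circ$.

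Then $t_v=\alpha\one_B$ and $t_{v'}=m-\alpha\one_B$, all other cells have constant tables, and $t_{f^\circ}\ge\alpha$. A tight population with this table gives mass $\alpha$ to each of $\spl{v}{f^\circ}{B}$ and $\spl{f^\circ}{v'}{B}$, and the rest to constant rows. Transfer gives a tight admissible population $\Pi$ with the same table.

By (F), marked cells other than $v$ and $v'$ occur in $\Pi$ only in constant rows. A row that uses $v$ does so exactly on $B$, and it cannot use $v'$. It therefore equals $\spl{v}{f^\circ}{B}$, which proves the first half of \eqref{eq:two}.

The rows of $\Pi$ that use $v'$ have mass $m$ and use only $v'$ and $f^\circ$. Among them, the table of $f^\circ$ is thus $\alpha\one_B$. Keep only these rows, rename $v'$ as $d^\circ$, and rename $f^\circ$ as a marked $f$-cell $w$. The result is admissible. It has the same table as the tight population with mass $\alpha$ on $\spl{w}{d^\circ}{B}$ and mass $m-\alpha$ on $d^\circ$. Transfer and (F) give the second half of \eqref{eq:two}.

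The two types in \eqref{eq:two}, with equal masses, form a flat measure, and the second has take-up set $B$ for $f$. So \eqref{eq:two} also holds with any other treatment in the role of $d$. Hence $B$ is free.
\end{proof}

\begin{lemma}\label{lem:cut}
Let $A$ be proper and free. If $r\in R$ and $S_a(r)\subseteq A$, then $\spl{r}{a}{A}\in R$.
\end{lemma}

\begin{proof}
Let $B=S_a(r)$, which may be empty. Take distinct marked $a$-cells $v,v'$ and a marked cell $w$ of another treatment. Let $\omega$ be the row of type $r$ that uses $v$ for $a$ and plain cells otherwise. The populations
\[
\omega,\ \spl{v'}{w}{A},\ \spl{w}{v}{A}\qquad\text{and}\qquad w,\ \spl{\omega}{v}{A},\ \spl{v'}{\omega}{A}
\]
have the same table, with $t_w=1$, $t_v=\one_{B\cup A^c}$ and $t_{v'}=\one_A$. The first is admissible and the second is tight. In the population given by transfer, a row that uses $v$ does so exactly on $B\cup A^c$, and it can use neither $v'$ nor $w$. At $z\in A\setminus B$, the only cell left is $\omega(z)$. The type of this row is therefore $\spl{r}{a}{A}$.
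\end{proof}

\begin{lemma}\label{lem:sub}
Let $A$ be proper and free. If $r\in R$ and $B=S_a(r)\subseteq A$, then $B$ is free.
\end{lemma}

\begin{proof}
We may assume that $B\ne\emptyset$ and $B\ne A$. Let $a_1=a,a_2,\dots,a_k=b$ be the treatments that $r$ takes on $A$, where $k\ge2$, and let $B_i=S_{a_i}(r)\cap A$. Take a marked $a_i$-cell $c_i$ for each $i<k$.

By Lemma \ref{lem:cut}, $\spl{r}{a}{A}\in R$. Consider the row of this type with cells $c_1,\dots,c_{k-1},b^\circ$, together with the rows $\spl{b^\circ}{c_i}{A}$ for $1<i<k$. This admissible population has the same table as the tight population of rows $\spl{c_i}{b^\circ}{B_i\cup A^c}$, $i<k$. In the population given by transfer, every row that uses $c_i$ does so exactly on $B_i\cup A^c$. No row can therefore use two of the $c_i$, and a row that uses $c_1$ equals $b^\circ$ elsewhere.

Write maps as triples, listing their values on $B$, $A\setminus B$ and $A^c$. We have shown that $(a,b,a)\in R$, and Lemma \ref{lem:cut} gives $(a,b,b)\in R$. Take a marked $a$-cell $v$ and distinct marked $b$-cells $w,w'$. The populations
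\[
(v,w,w),\ (w',w',v),\ a^\circ,\ b^\circ
\qquad\text{and}\qquad
(v,b^\circ,v),\ (a^\circ,w,w),\ (w',w',a^\circ),\ (b^\circ,a^\circ,b^\circ)
\]
have the same table, and the first is admissible.

The second is the only tight population with this table. Indeed, by (F) the three marked cells occupy sets that overlap pairwise, so they occur in different rows. Each such row must be completed by the plain cell of the other treatment. What remains of the table determines the fourth row. By transfer, $(b,a,b)\in R$, and Lemma \ref{lem:cut} gives $(b,a,a)\in R$. Equal masses of $(a,b,b)$ and $(b,a,a)$ form a flat measure, so $B$ is free by Lemma \ref{lem:flat}.
\end{proof}

\begin{lemma}\label{lem:split}
Let $A$ be proper and free. If $r\in R$ and $B=S_b(r)$, then $B\cap A$ is free.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:sub}, it suffices to find a type in $R$ whose take-up set for $b$ is $B\cap A$. We may assume that $B$ meets both $A$ and $A^c$, since otherwise $B\cap A$ is $B$ or is empty. Fix $a\ne b$, and put $C=S_a(r)$ and $H=(B\cup C)^c$. Either set may be empty. Take distinct marked $a$-cells $v,v'$ and a marked $b$-cell $w$. Below, $\ast$ stands for the plain cell of treatment $r(z)$ at $z$. Consider the two populations whose rows are
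\[
\begin{array}{c|cccccc}
 & B\cap A & B\setminus A & C\cap A & C\setminus A & H\cap A & H\setminus A\\ \hline
\text{first} & b^\circ & b^\circ & v & v & \ast & \ast\\
 & w & w & v' & v' & \ast & \ast\\
 & v' & w & v' & w & v' & w\\
 & w & v & w & v & w & v\\ \hline
\text{second} & b^\circ & v & v & v & \ast & v\\
 & v' & b^\circ & v' & v' & v' & \ast\\
 & w & w & w & v & \ast & w\\
 & w & w & v' & w & w & \ast
\end{array}
\]
Comparing columns shows that their tables agree. The first is admissible, because $r\in R$ and $A$ is free. The second is tight. Its two rows that use $w$ share $B$. Its third row uses $v$ only if $C\setminus A\ne\emptyset$, and its first row also uses $v$ there. The same holds for $v'$ on $C\cap A$.

Take the tight admissible population given by transfer. Its rows that use $w$ have mass two and equal $w$ throughout $B$. The other rows also have mass two. Among those other rows, $b^\circ$ and $v'$ each have mass one at every point of $B\cap A$, while $b^\circ$ and $v$ each have mass one at every point of $B\setminus A$.

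Fix $z_0\in B\cap A$ and $z_1\in B\setminus A$. No row uses both $v$ and $v'$. So the rows equal to $v'$ at $z_0$ equal $b^\circ$ throughout $B\setminus A$, and they exhaust $b^\circ$ there. The rows equal to $v$ at $z_1$ are different rows, and they equal $b^\circ$ throughout $B\cap A$. Since $t_{b^\circ}$ vanishes outside $B$, their take-up set for $b$ is exactly $B\cap A$.
\end{proof}

We now prove the theorem. Write $z\sim z'$ if $r(z)=r(z')$ for all $r\in R$. Every free set is a union of equivalence classes. Since $R$ admits cancellation, Lemma \ref{lem:flat} provides a proper free set. Its complement is also free, so each $z$ lies in a proper free set. Let $A$ be a minimal one containing $z$.

Suppose that $A$ contained some $z'\not\sim z$. Then some type in $R$ would have a take-up set $B$ that contains $z$ but not $z'$. By Lemma \ref{lem:split}, $B\cap A$ would be a smaller free set containing $z$. Hence $A$ is the class of $z$, and every class is proper and free.

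Let $r\in R$, let $E$ be a class, and let $a$ differ from the value of $r$ on $E$. Then $S_a(r)\subseteq E^c$. By Lemma \ref{lem:cut}, changing $r$ to $a$ on $E$ gives another element of $R$. Starting from an always-taker, such changes produce every type that is constant on the classes. By the definition of $\sim$, $R$ contains no other types. \qed

\subsection{Proof of Theorem \ref{thm:main}}

Part (a) is Theorem \ref{thm:box}(a), applied with $\bQ'=\bQ$ and with $\bQ'=\QE$.

Let $R$ be a pooling restriction, and let $\bQ_R$ be consistent with $P$. Then $p_{yd|z}$ is constant in $z$ on each element of the partition. Choose a representative of each element. Given $Q\in\QE$ that generates $P$, replace each $D_z$ by the potential treatment at the representative of $z$. The resulting law lies in $\bQ_R$, generates $P$, and has the same $\theta$. So $\bQ_R$ has no identifying power.

Conversely, under the hypotheses of (b), suppose that $\bQ_R$ has no identifying power for $\lambda'\theta$, for some $\lambda$ with no zero coordinate. If $R$ does not admit cancellation, Theorem \ref{thm:nocancel} gives Assumption \ref{as:ex}. If it does, Theorem \ref{thm:cancel} applies because $|\cY|>|\cZ|\ge2$, and $R$ is a pooling restriction. \qed

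\subsection{Proof of Proposition \ref{prop:mi}}

Sufficiency is Theorem 3.3 of BHMSV. For necessity, we use the fact that the sharp lower bound on $\mathbb E[Y_d]$ under mean independence is
\[
y^L+\max_z\sum_y(y-y^L)p_{yd|z}
\]
(Manski \cite{Man90}; Lemma 3.1 of BHMSV). Under Assumption \ref{as:exog}, we have $\mathbb E[Y_d]\ge y^L+\sum_y(y-y^L)\bar p_{yd}$. The latter bound is strictly larger unless the functions $z\mapsto p_{yd|z}$, $y>y^L$, have a common maximizer.

Suppose that $\mu\in\cM(\bQ)$ and $\mu_d$ is not anchored. Take a minimal family $A_1,\dots,A_k$ of nonempty sets in the support of $\mu_d$ with empty intersection. Take distinct $y_1,y_2>y^L$. Set $Y_d=y_1$ if $S_d=A_1$, set $Y_d=y_2$ if $S_d\in\{A_2,\dots,A_k\}$, and set $Y_d=y^L$ otherwise. The maximizers of $p_{y_1d|z}$ form the set $A_1$, and those of $p_{y_2d|z}$ form the set $A_2\cap\dots\cap A_k$. These sets are disjoint, so the two identified sets differ. \qed

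\subsection{Proof of Theorem \ref{thm:binary}}

Under (i), if $\bQ_R$ is consistent with $P$, then every $Q\in\QE$ that generates $P$ already lies in $\bQ_R$. Under (ii), each $d$-circuit is a pair $(a,d),(d,b)$ with $a,b,d$ distinct. The pair $(a,b),(d,d)$ is a $d$-rearrangement of it on $R$. Lemma \ref{lem:circuit} gives Assumption \ref{as:ex}, and Theorem \ref{thm:main}(a) applies.

Conversely, suppose that $\bQ_R$ has no identifying power. Write $e^\ast$ for a marked cell of treatment $e$. Let $(a,d),(d,b)\in R$ with $a\ne d$ and $b\ne d$. The only tight population with the table of $(a^\circ,d^\ast),(d^\ast,b^\circ)$ is $(d^\ast,d^\ast),(a^\circ,b^\circ)$. By Lemma \ref{lem:transfer}(a), $(a,b),(d,d)\in R$. In particular, $R$ is transitive.

If (ii) fails, there are therefore $a\ne d$ with $(a,d),(d,a),(a,a)\in R$. We claim that $(b,e)\in R$ implies $(b,a),(a,e)\in R$. This is immediate if $b=a$ or $e=a$. Otherwise, consider the admissible population
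\[
(a^\ast,d^\ast),\ (d^\ast,a^\circ),\ (b^\circ,e^\circ).
\]
No row uses both $a^\ast$ and $a^\circ$, so the only tight population with the same table is
\[
(d^\ast,d^\ast),\ (a^\ast,e^\circ),\ (b^\circ,a^\circ).
\]
Lemma \ref{lem:transfer}(a) proves the claim. Now let $\cD_0$ and $\cD_1$ be the two projections of $R$. For $b\in\cD_0$ and $e\in\cD_1$, the claim gives $(b,a),(a,e)\in R$, and transitivity gives $(b,e)\in R$. Hence $R=\cD_0\times\cD_1$. \qed

\section{Details of Examples}\label{app:ex}

In the first two examples, split $\cZ$ into nonempty sets $\cZ_1,\cZ_2,\cZ_3$, and write maps that are constant on each of them as triples. As before, $e^\ast$ denotes a marked cell of treatment $e$.

\subsection{Details of Example \ref{ex:ord}}

The model does not admit cancellation, because two almost surely ordered variables with the same law are almost surely equal.

Take the three sets to be consecutive, and take treatments $a<d<b$. The admissible population $(d^\ast,b^\circ,b^\circ),(a^\circ,a^\circ,d^\ast)$ has the same table as the tight population $(d^\ast,a^\circ,d^\ast),(a^\circ,b^\circ,b^\circ)$. By (F), every tight population with this table contains a type with $S_d=\cZ_1\cup\cZ_3$. Such a type is not monotone. By Lemma \ref{lem:transfer}(a), the model has identifying power.

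\subsection{Details of Example \ref{ex:arum}}

For $r\in R_g$ with $r(z)\ne r(z')$, adding the two optimality conditions gives
\begin{equation}\label{eq:rp}
g(z,r(z))-g(z,r(z'))+g(z',r(z'))-g(z',r(z))>0.
\end{equation}
The left side vanishes when $r(z)=r(z')$, and it integrates to zero under any flat measure. Hence $R_g$ does not admit cancellation. By \eqref{eq:rp}, $R_g$ also cannot contain two types whose values at $(z,z')$ are $(a,b)$ and $(b,a)$ with $a\ne b$.

\emph{Unknown index.} With a binary treatment, the ARUM implies generalized monotonicity, with $d$ anchored at a maximizer of its index difference. Now let $|\cZ|\ge3$, and take distinct treatments $a,b,d$. Let $g(z,a)=-\one_{\cZ_1}(z)$, $g(z,b)=-\one_{\cZ_2}(z)$, and $g=0$ otherwise. Then $(d,a,a),(b,d,b)\in R_g$. The populations
\[
(d^\ast,a^\ast,a^\ast),\ (b^\ast,d^\ast,b^\ast),\ a^\circ,\ b^\circ
\quad\text{and}\quad
(d^\ast,d^\ast,a^\circ),\ (b^\circ,a^\ast,a^\ast),\ (b^\ast,a^\circ,b^\ast),\ (a^\circ,b^\circ,b^\circ)
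\]
have the same table. The first is admissible and the second is tight.

In any tight population with this table, the three marked cells occupy sets that overlap pairwise, so they occur in different rows. The rows that use $a^\ast$ must equal $b^\circ$ on $\cZ_1$, and they exhaust $b^\circ$ there. The rows that use $b^\ast$ must equal $a^\circ$ on $\cZ_2$, and they exhaust $a^\circ$ there. The rows with no marked cell have mass one, and they must then equal $a^\circ$ on $\cZ_1$ and $b^\circ$ on $\cZ_2$. Together with the rows that use $a^\ast$, they contradict \eqref{eq:rp} for every index. By Lemma \ref{lem:transfer}(a), the model has identifying power.

\emph{Known index.} If $z_{de}$ does not depend on $e$, then it is an anchor for $d$. When this holds for every $d$, generalized monotonicity holds. Suppose instead that $z_{de}\ne z_{df}$. Then $R_g$ contains the type that equals $d$ at $z_{de}$ and $e$ elsewhere, and the type that equals $d$ at $z_{df}$ and $f$ elsewhere. These two types form a $d$-circuit.

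In any $d$-rearrangement of this circuit, the only nonempty take-up sets of other treatments are $\cZ\setminus\{z_{de}\}$ and $\cZ\setminus\{z_{df}\}$. These sets overlap because $|\cZ|\ge3$. So no type has both, and every type takes $d$ somewhere. Thus Lemma \ref{lem:circuit}(iii) fails. Moreover, $R_g$ is not a pooling restriction, since a pooling restriction with a nonconstant type admits cancellation. Theorem \ref{thm:main}(b) now applies.

\subsection{Details of Example \ref{ex:small}}

Let $k=|\cY|+1$, and let
\[
\cZ=\{0,z_1,\dots,z_k,x_1,\dots,x_k\},\qquad\cD=\{d,e,a_1,\dots,a_k,b_1,\dots,b_k\}.
\]
For $J\subseteq\{1,\dots,k\}$, say that a type has \emph{tail} $J$ if it takes $e$ at $0$, takes $e$ at $x_j$ for $j\in J$, and takes $b_j$ at $x_j$ for $j\notin J$. Let $R$ consist of the always-takers and the following types:
\begin{itemize}
\item $r^i$, for $1\le i\le k$, which takes $a_i$ at $z_i$, takes $d$ at every other $z_j$, and has tail $\{i\}$;
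\item $s^J$, for every $J$, which takes $d$ at every $z_j$ and has tail $J$;
\item $r^0$, which takes $a_j$ at $z_j$ for every $j$ and has tail $\emptyset$.
\end{itemize}
The set $R$ is not invariant under relabeling of treatments, so it is not a pooling restriction. Under every measure on $R$, treatment $e$ is anchored at $0$, $a_j$ at $z_j$, and $b_j$ at $x_j$. The only $d$-circuit is $\{r^1,\dots,r^k\}$. In any $d$-rearrangement of it, every type has $S_e=\{0,x_i\}$ for some $i$. Every such type in $R$ takes $d$, so Assumption \ref{as:ex} fails by Lemma \ref{lem:circuit}.

Let $\bQ_R$ be consistent with $P$. Among admissible populations with the table of $P$, choose one that minimizes the mass of rows taking $d$. Suppose that some $d$-cell $c$, marked or plain, is not tight. Then $c$ is used by a row of each of the types $r^1,\dots,r^k$. Since $k>|\cY|$, two of these rows, say those of types $r^i$ and $r^j$, use the same $e$-cell.

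Remove a small mass $\varepsilon$ from each of the $k$ rows. Insert mass $\varepsilon$ of each of the types $r^0$, $s^{\{i,j\}}$ and $s^{\{l\}}$ for $l\ne i,j$, with cells assigned as follows:
\begin{itemize}
\item every new row that takes $d$ uses $c$;
\item $r^0$ and $s^{\{i,j\}}$ use the shared $e$-cell, and $s^{\{l\}}$ uses the $e$-cell of $r^l$;
\item $r^0$ uses the $a_l$-cell of $r^l$, for every $l$;
\item the $k-1$ removed $b_l$-cells at $x_l$ are given to the $k-1$ new rows that take $b_l$.
\end{itemize}
The table is unchanged, and the mass of rows taking $d$ falls by $\varepsilon$, a contradiction.

Hence every cell is tight in the minimizing population. Step 2 of Appendix \ref{app:box} then shows that $\Theta_0(P,\bQ_R)$ contains \eqref{eq:box}. That set contains $\Theta_0(P,\QE)$, so $\bQ_R$ has no identifying power.

\end{document}
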